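\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supn}[1]{\Vert #1\Vert_\infty}
\newcommand{\weak}[1]{\Vert #1\Vert_{\mathrm w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Nearly Complete Multirate Controller for Flat and Strongly Accessible Systems with Matched Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a digital planner--tracker controller for smooth control-affine systems on a compact set. We assume independent inputs, exact state samples, a matched disturbance whose bound is below the input bound, and the strong accessibility rank condition. This condition holds wherever the system is differentially flat, and also at singular states such as a unicycle at rest. The planner uses references with uniformly controllable linearizations. If it is initially feasible and the low-level period $h$ is small enough, it remains feasible, the state and input constraints hold at all times, and the tracking error is $O(h)$. No digital controller achieves a smaller order. We then show that the architecture is nearly complete. Suppose that any digital controller with a small period $T$ can safely reach and stay in a goal set, with a slack $\eps$ in the state and input constraints. Then a deterministic graph search, combined with our tracker, does so with $h=T/K$. The factor $K$ is polynomial in $1/\eps$ and is independent of $T$ and of the task.
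\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{S}{afe} control of a nonlinear system is often divided between a slow planner, which ignores disturbances, and a fast tracker, which keeps the state in a tube around the plan. Agrawal et al.~\cite{agrawal} made this design constructive for differentially-flat systems with matched disturbances. Their main theorem gives recursive feasibility of a linear Model Predictive Controller (MPC), safety, and convergence to a tube around the goal. Its tracker runs in continuous time with an unconstrained input, and the tube must avoid the singularities of the flat coordinates. The last requirement excludes a unicycle that comes to rest. The theorem also leaves open how many solvable tasks are lost by separating planning from tracking.

Several of these points have been studied. Multirate designs with input constraints exist for feedback-linearizable systems~\cite{csomay} and linear systems~\cite{stamouli}; see also~\cite{garg,bezier}. The flat MPC of~\cite{farger} handles input constraints without a guarantee of recursive feasibility. Other tube methods need a value function, a storage function or an incremental Lyapunov function~\cite{herbert,likurtz,kohler}. Integral sliding modes cancel matched disturbances, using a continuous-time discontinuous input~\cite{rubagotti}. Tracking at singular states is treated in~\cite{morin,borisevich,tariq}, where the aim is not a complete planner under state constraints.

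The closest completeness results come from symbolic control. Deterministic finite models are available under incremental stability~\cite{pola}. Without it, Li and Liu~\cite{liliu} and Liu~\cite{liu} solve a game against the disturbance, and match controllers that withstand an additional perturbation of the state equation. Liu~\cite{liu} also obtains a sampled-data strategy when local controllability along a successful trajectory is assumed.

In this work we prove two theorems for systems that have independent inputs, satisfy the strong accessibility rank condition on a compact set, and are sampled without noise. The disturbance is matched and is bounded by less than the input. Theorem~\ref{thm:main} gives the three conclusions of~\cite{agrawal} with a sampled and bounded input, and it permits singular states. For an initially feasible planner and a sufficiently fast tracker, its tube has radius $O(h)$, which is the optimal order. Theorem~\ref{thm:complete} is a converse for small periods. Up to a slack in the constraints and a constant factor in the sampling rate, the architecture solves every reach-and-stay task that any digital controller solves. The competing controller need only withstand the matched disturbance. Controllability along its trajectories is not assumed, and our planner solves no game. We know of no earlier completeness result of this kind.

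The construction borrows several ideas. Gaining controllability by moving along a loop is Coron's return method~\cite{coron}; see also the generic loops of Sontag~\cite{sontag} and the universal inputs of Sussmann~\cite{sussobs}. Our tubes are modeled on the balls of Nagel, Stein and Wainger~\cite{nsw}. The tracker combines continuation~\cite{susscont} with delayed disturbance estimation~\cite{youcef}. Letting the disturbance oppose the input is classical in differential games~\cite{krasovskii}, and the feasibility argument is that of tube MPC~\cite{mayne}. Our contribution is a tracking estimate that is uniform in the planning period, including at singular states, and the completeness theorem that follows from it.

\section{PRELIMINARIES}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $B_\rho$ for the closed ball of radius $\rho$ about the origin, and $\oplus$ for the Minkowski sum. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. A signal $v$ on $[0,1]$ has essential supremum norm $\supn{v}$ and \emph{weak norm}
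\[
\weak{v}=\max_{0\le\tau\le1}\Big|\int_0^\tau v\Big|\le\supn{v}.
\]

\subsection{Differentially-Flat Systems}

The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)(u+d),\qquad |u|\le\bar u,\quad |d|\le\bar d,
\end{equation}
with $x\in\R^n$, $u,d\in\R^m$ and $0<\bar d<\bar u$. The maps $f$ and $g=[g_1,\dots,g_m]$ are smooth on an open set, and $d$ is any measurable signal.

\begin{definition}[as in \cite{agrawal}]
The system is \emph{flat} over an open set $\Mcal\subset\R^{n+q}$ if there are a smooth feedback $\dot y=a(x,y,\nu)$, $u=b(x,y,\nu)$ and a diffeomorphism $\xi=\Xi(x,y)$ on $\Mcal$ that turn \eqref{eq:sys}, with $d=0$, into a controllable linear system $\dot\xi=A\xi+B\nu$.
\end{definition}

\begin{definition}
A \emph{digital controller} with period $h$ is any deterministic rule that selects, from $x(0),x(h),\dots,x(jh)$, an input to be held on $[jh,(j+1)h)$. It \emph{solves} the task $(\Scal,\Gcal)$ from $x_0$ if, for every disturbance, $x(t)\in\Scal$ for all $t\ge0$ and $x(t)\in\Gcal$ for all large $t$.
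\end{definition}

\subsection{Tubes Built from Lie Brackets}

Let $X_0=f$ and $X_j=g_j$. A \emph{word} is a string $I=i_1\cdots i_k j$ with $k\ge0$, letters $i_1,\dots,i_k\in\{0,\dots,m\}$ and last letter $j\in\{1,\dots,m\}$. Its length is $|I|=k+1$, and $X_{iI}=[X_i,X_I]$. The safe set $\Scal$ lies in a compact set $\Omega$, on which we assume independent inputs and the strong accessibility rank condition.

\begin{assumption}\label{as:rank}
For some $s\ge2$ and all $x\in\Omega$, $g(x)$ has rank $m$ and the vectors $X_I(x)$, $|I|\le s$, span $\R^n$.
\end{assumption}

Choose $\varrho>0$ so that this also holds near $\Omega_2$, where $\Omega_i=\Omega\oplus B_{i\varrho}$. Multiplying $f$ and $g$ by a cutoff equal to one near $\Omega_2$, we may take them to be compactly supported. All closed-loop trajectories will stay in $\Omega_2$, so the cutoff does not affect the results.

The planning period $T$ ranges over an interval $(0,\bar T]$ with $\bar T$ arbitrary. The letters $c$ and $C$ denote small and large positive constants that may change from line to line. They depend only on $f,g,\Omega,s,\bar u,\bar T$ and on the signal $\omega$ fixed in Section~\ref{sec:plan}. \emph{They never depend on $T$ or on $\Scal$.}

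\begin{definition}
Let $\Lambda(x)$ be the matrix with columns $T^{|I|}X_I(x)$, $|I|\le s$. The set $\Dcal(z,\rho)$ consists of the endpoints $\gamma(1)$ of the piecewise $C^1$ curves $\gamma:[0,1]\to\Omega_2$ with
\[
\gamma(0)=z,\qquad \gamma'=\Lambda(\gamma)\beta,\qquad \supn{\beta}\le\rho .
\]
The \emph{tightening} of $\Scal$ is $\Scal_\rho=\{z\in\Scal:\Dcal(z,\rho)\subset\Scal\}$.
\end{definition}

Reversing and concatenating curves shows that the relation $x\in\Dcal(z,\rho)$ is symmetric and obeys the triangle inequality. On $\Omega_2$ we have $cT^{2s}\mathrm{Id}\preceq\Lambda\Lambda^\top\preceq CT^2\mathrm{Id}$. Hence, for $z\in\Omega$,
\begin{equation}\label{eq:balls}
z+B_{cT^s\min\{\rho,1\}}\subset\Dcal(z,\rho)\subset z+B_{CT\rho}.
\end{equation}

\subsection{Regular Segments}

We rescale one planning period to $\tau\in[0,1]$. A \emph{segment} $\sigma=(z,v)$ consists of a state and a measurable input with $\supn{v}\le2\bar u$. Its trajectory $x_\sigma$ solves
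\[
x'=T\sum_{i=0}^m v_iX_i(x),\qquad x(0)=z,\qquad v_0\equiv1,
\]
and its endpoint is $F(\sigma)=x_\sigma(1)$. A segment is \emph{in} a set if its trajectory is.

Let $\Psi(\tau)=\partial x_\sigma(\tau)/\partial z$, and define
\[
\Gamma=T\Psi^{-1}g(x_\sigma),\qquad W=\int_0^1\Gamma\Gamma^\top d\tau .
\]
An \emph{adjoint} is a row vector $p(\tau)=p(0)\Psi(\tau)^{-1}$. We associate with it the vector $\psi=(p\Lambda(x_\sigma))^\top$, with entries $\psi_I=T^{|I|}pX_I$, and the subvector $\phi=(\psi_1,\dots,\psi_m)^\top=(p(0)\Gamma)^\top$. First variations of the trajectory satisfy
\begin{equation}\label{eq:var}
p(\tau)\,\delta x(\tau)=p(0)\,\delta z+\int_0^\tau\phi^\top\delta v .
\end{equation}

\begin{definition}
For $0<\kappa\le1$, a segment in $\Omega_2$ is \emph{$\kappa$-regular} if $W\succeq\kappa^2\Lambda(z)\Lambda(z)^\top$. Equivalently, $\Vert\phi\Vert_{L^2}\ge\kappa|\psi(0)|$ for every adjoint.
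\end{definition}

\begin{example}[Unicycle: The singularity]
Here $f=0$, $g_1=(\cos x_3,\sin x_3,0)^\top$ and $g_2=(0,0,1)^\top$. Since $[g_2,g_1]=(-\sin x_3,\cos x_3,0)^\top$, Assumption~\ref{as:rank} holds everywhere with $s=2$. At rest, $W$ has rank two. By Lemma~\ref{lem:flat} below, no choice of flat coordinates covers a resting unicycle.
\end{example}

Two estimates will be used throughout.

\begin{lemma}\label{lem:weak}
Let $\chi$ and $\tilde\chi$ solve $\chi'=\sum_{i=0}^m v_iY_i(\chi)$ on $[0,1]$ with inputs $v$ and $\tilde v$ bounded by $2\bar u$. Suppose that the $Y_i$ are bounded by $L\le C$ and are $L$-Lipschitz on a set containing both solutions. Then
\[
\supn{\tilde\chi-\chi}\le C\big(|\tilde\chi(0)-\chi(0)|+L\weak{\tilde v-v}\big).
\]
In particular, any two segments satisfy
\begin{equation}\label{eq:euclid}
\supn{x_{\tilde\sigma}-x_\sigma}\le C\big(|\tilde z-z|+T\weak{\tilde v-v}\big).
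\end{equation}
\end{lemma}

\begin{proof}
The increment of $\tilde\chi-\chi$ over $[0,\tau]$ is
\[
\int_0^\tau\sum_i\tilde v_i\big(Y_i(\tilde\chi)-Y_i(\chi)\big)+\int_0^\tau\sum_i(\tilde v_i-v_i)Y_i(\chi).
\]
Integration by parts bounds the second integral by $C(L+L^2)\weak{\tilde v-v}$. Gronwall's inequality gives the claim. For \eqref{eq:euclid}, take $Y_i=TX_i$.
\end{proof}

\begin{lemma}\label{lem:adj}
(a) Along a segment in $\Omega_2$,
\begin{equation}\label{eq:psi}
\psi'=\sum_{i=0}^m v_i\big(N_i+E_i(x)\big)\psi .
\end{equation}
Here $(N_i\psi)_I=\psi_{iI}$ if $|I|<s$, and $(N_i\psi)_I=0$ if $|I|=s$. The matrices $E_i$ and their Lipschitz constants are bounded by $CT$ on $\Omega_2$. Consequently $|\psi'|\le C|\psi|$, and $|\psi(\tau_1)|\le C|\psi(\tau_2)|$ for all $\tau_1,\tau_2$.

(b) If $\tilde z\in\Dcal(z,\rho)$ with $\rho\le1$, then for every row vector $\tilde p$ there is a row vector $p$ with $|p\Lambda(z)-\tilde p\Lambda(\tilde z)|\le C\rho|\tilde p\Lambda(\tilde z)|$.
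\end{lemma}

\begin{proof}
By Assumption~\ref{as:rank}, each $X_J$ with $s<|J|\le2s$ can be written as $\sum_{|I|\le s}c_J^I(x)X_I$, with coefficients that are smooth near $\Omega_2$. Thus
\begin{equation}\label{eq:long}
T^{|J|}pX_J=\sum_{|I|\le s}T^{|J|-|I|}c_J^I(x)\,\psi_I ,
\end{equation}
and every power of $T$ on the right is positive. Also, if $x'=Y(x)$ and $p'=-p\,DY(x)$ for a possibly time-dependent field $Y$, then $(pX_I)'=p[Y,X_I]$.

For (a), this gives $\psi_I'=\sum_iv_iT^{|I|+1}pX_{iI}$. Apply \eqref{eq:long} when $|I|=s$.

For (b), take a curve $\gamma$ from $z$ to $\tilde z$ with $\supn{\beta}\le\rho$. Transport $\tilde p$ backward along it, using $Y=\sum_J\beta_JT^{|J|}X_J$. The vector $\psi=(p\Lambda(\gamma))^\top$ obeys
\[
\psi_I'=\sum_J\beta_JT^{|I|+|J|}p[X_J,X_I].
\]
By the Jacobi identity, $[X_J,X_I]$ is a constant linear combination of the fields of words of length $|I|+|J|$. With \eqref{eq:long} we get $|\psi'|\le C\rho|\psi|$, and Gronwall's inequality applies.
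\end{proof}

\section{CONTROLLER CONSTRUCTION}

The planner selects a sequence of regular segments every $T$ seconds. The tracker updates the input every $h=T/K$ seconds, where $K$ is an integer. The design parameters are $K$, a regularity level $\kappa$, and an input reserve $\mu>0$. The two levels are coupled through the radii
\begin{equation}\label{eq:radii}
r=\frac{C_1}{K},\qquad R=\frac{C_2}{\kappa^2K},
\end{equation}
where $C_1$ and $C_2$ are fixed in Lemmas~\ref{lem:fast} and~\ref{lem:period}.

\subsection{High-Level Planning}\label{sec:plan}

At time $kT$, the planner considers the following Finite Time Optimal Control Problem (FTOCP) over segments $\sigma_{i|k}=(z_{i|k},v_{i|k})$, $k\le i<k+N$:
\begin{subequations}\label{eq:mpc}
\begin{align}
\min\quad&\sum_{i=k}^{k+N-1}l(\sigma_{i|k})\label{eq:cost}\\
\text{s.t.}\quad&z_{i+1|k}\in\Dcal(F(\sigma_{i|k}),r),\quad i<k+N-1,\label{eq:dyn}\\
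&x(kT)\in\Dcal(z_{k|k},2r),\label{eq:init}\\
&\sigma_{k+N-1|k}\in\Hcal_g,\label{eq:term}\\
&\sigma_{i|k}\in\Hcal .\label{eq:safe}
\end{align}
\end{subequations}

\textbf{\emph{Cost, \eqref{eq:cost}:}} The function $l$ is finite and nonnegative, and it vanishes on $\Hcal_g$.

\textbf{\emph{Dynamics, \eqref{eq:dyn}:}} We call $\tilde\sigma$ a \emph{successor} of $\sigma$ if $\tilde z\in\Dcal(F(\sigma),r)$. Exact continuation is a special case.

\textbf{\emph{Initial Condition, \eqref{eq:init}:}} The radius $2r$ accommodates one tracking error and one jump between segments.

\textbf{\emph{Final Condition, \eqref{eq:term}:}} Every member of $\Hcal_g\subset\Hcal$ must have a successor in $\Hcal_g$. A regular equilibrium or a regular loop qualifies.

\textbf{\emph{Safety, \eqref{eq:safe}:}} $\Hcal$ is any family of \emph{admissible} segments. These are the $\kappa$-regular segments in $\Scal_R$ with $\supn{v}\le\bar u-\bar d-\mu$.

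The \emph{shifted plan} is obtained by deleting the first segment and appending a successor, in $\Hcal_g$, of the last. Optimality is not required. At $k=0$ the planner may return any feasible plan, and afterward any feasible plan that costs no more than the shifted one. The reference is $x_{\rm ref}((k+\tau)T)=x_{\sigma_{k|k}}(\tau)$ for $0\le\tau<1$.

We give two sources of regular segments. The first is flatness. A \emph{flat segment} is generated by an initial flat state and a continuous flat input $\nu$ whose flat trajectory stays in $\Xi(\Mcal)$. Its input is $v=b(x,y,\nu)$. We identify it with its parameters $(\xi(0),\nu)$, with the uniform norm on $\nu$.

\begin{lemma}\label{lem:flat}
Let the system be flat over $\Mcal$.
(a) The vectors $X_I(x)$ span $\R^n$ whenever $(x,y)\in\Mcal$.
(b) Every flat segment has $W\succ0$. For fixed $T$, a compact family of flat segments in $\Omega$ is $\kappa$-regular for a common $\kappa$.
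\end{lemma}

\begin{proof}
(a) Suppose that a unit row vector $p$ annihilates every $X_I(x)$. Run the undisturbed system from $(x,y)$ with $\nu=0$, and let $p(t)$ be the adjoint starting at $p$. Each derivative of $p(t)g_j(x(t))$ at $t=0$ is a linear combination of the numbers $pX_I(x)$. Hence $p(t)g(x(t))=O(t^k)$ for every $k$.

Since $(A,B)$ is controllable, its Brunovsk\'y form shows that any bounded variation of $\xi(t)$ is produced by a variation $\delta\nu=O(t^{-n-q})$ on $[0,t]$. We can therefore obtain $\delta x(t)=p^\top$ with $\delta x(0)=0$ and $\delta u=O(t^{-n-q})$. In the identity $p(t)\delta x(t)=\int_0^tpg\,\delta u$, the left side tends to $1$ and the right side to $0$ as $t\to0$. This is a contradiction.

(b) Variations of $\nu$ move the final flat state, and hence $F$, in every direction. So $\delta v\mapsto\Psi(1)\int_0^1\Gamma\delta v$ is onto, which means $W\succ0$. Continuity and compactness give a common $\kappa$.
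\end{proof}

The second source does not need flat coordinates. For a signal $v$ with $v_0\equiv1$, consider the iterated integrals
\[
S_v^{i_1\cdots i_k}(\tau)=\int_{0<\tau_1<\dots<\tau_k<\tau}v_{i_1}(\tau_1)\cdots v_{i_k}(\tau_k),
\]
where $0\le k<s$, the letters lie in $\{0,\dots,m\}$, and $S_v^\emptyset=1$. A \emph{dither} is a measurable signal $\omega:[0,1]\to B_1$ such that $\omega(1-\tau)=-\omega(\tau)$ almost everywhere and the functions $S_\omega^{i_1\cdots i_k}$ are linearly independent. This notion depends only on $m$ and $s$.

\begin{lemma}\label{lem:dither}
A dither exists. Fix one and call it $\omega$. Let $0<\delta\le1$, and let $\zeta\in\R^m$ satisfy $|\zeta|+\delta\le\bar u$. If $T\le c\delta^{s-1}$, then every segment $(z,\zeta+\delta\omega)$ in $\Omega$ is $\kappa$-regular with $\kappa=c\delta^{s-1}$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the algebra of noncommutative polynomials in $e_0,\dots,e_m$, with all monomials of degree at least $s$ set to zero. The iterated integrals are the coordinates of the solution of $S'=S\sum_i\omega_ie_i$, $S(0)=1$. They are independent exactly when the values of $S$ span $\mathcal A$.

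Put $b_0=e_0$ and $b_j=e_0+e_j$. Suppose that $\omega$ has been defined on $[0,\tau]$ with $\tau<1/2$. By appending short pieces on which $\omega$ is zero or a coordinate vector, we can reach any product
\[
S(\tau)\exp(t_1b_{i_1})\cdots\exp(t_kb_{i_k})
\]
with small $t_1,\dots,t_k>0$. The span of these products contains their mixed derivatives at zero, which are $S(\tau)b_{i_1}\cdots b_{i_k}$. These span $\mathcal A$, because $S(\tau)$ is invertible. So a short extension enlarges the span of the values of $S$ whenever that span is proper. Finitely many extensions suffice. Extend $\omega$ by zero up to $1/2$, and then by antisymmetry.

Now let $v=\zeta+\delta\omega$, and first omit the terms $E_i$ from \eqref{eq:psi}. Repeated integration gives
\[
\phi_j(\tau)=\sum_{k<s}\ \sum_{i_1,\dots,i_k}\psi_{i_1\cdots i_kj}(0)\,S_v^{i_1\cdots i_k}(\tau).
\]
The linear map that takes $(1,\omega)$ to $(1,v)$ has an inverse of norm at most $C/\delta$. Its $k$th tensor power takes the integrals of $\omega$ of order $k$ to those of $v$. The former have a fixed positive definite Gram matrix, so $\Vert\phi\Vert_{L^2}\ge c\delta^{s-1}|\psi(0)|$. By Gronwall's inequality, restoring the $E_i$ changes $\phi$ by at most $CT|\psi(0)|$. For $T\le c\delta^{s-1}$ with $c$ small, this costs at most half of the bound.
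\end{proof}

\begin{example}[Unicycle: The dither]
For $s=m=2$, we need $1$, $\tau$, $\int_0^\tau\omega_1$ and $\int_0^\tau\omega_2$ to be independent. One choice is $\omega(\tau)=(\sin2\pi\tau,\sin4\pi\tau)/\sqrt2$.
\end{example}

\subsection{Low-Level Tracking}

The tracker has two parts. Once per planning period, it modifies the planned input so as to remove the initial error. At every sample, it subtracts the disturbance estimated over the preceding sample. Both parts rely on the next lemma, which converts a small weak norm into a small tube.

\begin{lemma}\label{lem:sens}
Let $\sigma=(z,v)$ be in $\Omega_1$, and let $\tilde\sigma=(\tilde z,\tilde v)$ be a segment with $\tilde z\in\Dcal(z,\rho)$. Suppose that $\Delta=\rho+\weak{\tilde v-v}\le c$.

(a) $x_{\tilde\sigma}(\tau)\in\Dcal(x_\sigma(\tau),C\Delta)$ for all $\tau$.

(b) If $\sigma$ is $\kappa$-regular and $\Delta\le c\kappa$, then $\tilde\sigma$ is $\kappa/2$-regular.
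\end{lemma}

\begin{proof}
(a) Let $\gamma$ join $z$ to $\tilde z$ with $\supn{\beta}\le\rho$. For $\lambda\in[0,1]$, put $\sigma_\lambda=(\gamma(\lambda),v+\lambda(\tilde v-v))$. By \eqref{eq:euclid}, its trajectory is within $CT\Delta\le\varrho$ of $x_\sigma$, so it is in $\Omega_2$.

Fix $\tau$ and let $V=\partial_\lambda x_{\sigma_\lambda}(\tau)$. For any adjoint along $\sigma_\lambda$, we integrate \eqref{eq:var} by parts and apply Lemma~\ref{lem:adj}(a):
\begin{align*}
|p(\tau)V|&\le\rho|\psi(0)|+\weak{\tilde v-v}\Big(|\phi(\tau)|+\int_0^\tau|\phi'|\Big)\\
&\le C\Delta|\psi(\tau)| .
\end{align*}
With $\Lambda$ evaluated at $x_{\sigma_\lambda}(\tau)$, choose $p(\tau)=V^\top(\Lambda\Lambda^\top)^{-1}$. Then $V=\Lambda\psi(\tau)$ and $p(\tau)V=|\psi(\tau)|^2$, so $|\psi(\tau)|\le C\Delta$. The curve $\lambda\mapsto x_{\sigma_\lambda}(\tau)$ therefore proves (a).

(b) Take an adjoint along $\tilde\sigma$ with $|\tilde\psi(0)|=1$. Lemma~\ref{lem:adj}(b) gives an adjoint along $\sigma$ with $|\psi(0)-\tilde\psi(0)|\le C\rho$. By \eqref{eq:psi}, the bounded curves $(x_\sigma,\psi)$ and $(x_{\tilde\sigma},\tilde\psi)$ solve the same control-affine system, with inputs $v$ and $\tilde v$. Lemma~\ref{lem:weak} gives $\supn{\psi-\tilde\psi}\le C\Delta$. Hence
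\[
\Vert\tilde\phi\Vert_{L^2}\ge\kappa(1-C\rho)-C\Delta\ge\kappa/2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:corr}
Let $(z,v)$ be a $\kappa$-regular segment in $\Omega$ with $\supn{v}\le\bar u$. If $x\in\Dcal(z,\rho)$ and $\rho\le c\kappa^3$, then there is a continuous signal $\eta$ with
\[
F(x,v+\eta)=F(z,v),\qquad\supn{\eta}\le C\rho/\kappa^2 .
\]
\end{lemma}

\begin{proof}
Let $\gamma$ join $z$ to $x$ with $\supn{\beta}\le\rho$. In the space of continuous signals, solve
\begin{equation}\label{eq:cont}
\partial_\lambda\eta_\lambda(\tau)=-\Gamma_\lambda(\tau)^\top W_\lambda^{-1}\gamma'(\lambda),\qquad\eta_0=0,
\end{equation}
where $\Gamma_\lambda$ and $W_\lambda$ belong to the segment $(\gamma(\lambda),v+\eta_\lambda)$. By Lemma~\ref{lem:sens}(b), this segment is $\kappa/2$-regular as long as $\supn{\eta_\lambda}\le c'\kappa$, for a suitable constant $c'$. On that ball, the right side of \eqref{eq:cont} is Lipschitz in $\eta_\lambda$ and piecewise continuous in $\lambda$.

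Consider the adjoint with $p(0)=\gamma'(\lambda)^\top W_\lambda^{-1}$. Regularity gives
\[
\tfrac14\kappa^2|\psi(0)|^2\le p(0)W_\lambda p(0)^\top=p(0)\gamma'\le\rho|\psi(0)| .
\]
Since $\partial_\lambda\eta_\lambda=-\phi$, Lemma~\ref{lem:adj}(a) yields $\supn{\partial_\lambda\eta_\lambda}\le C\rho/\kappa^2$. For $\rho\le c\kappa^3$ this is less than $c'\kappa$, so the solution exists up to $\lambda=1$. Along it,
\[
\partial_\lambda F(\gamma(\lambda),v+\eta_\lambda)=\Psi(1)\Big(\gamma'+\int_0^1\Gamma_\lambda\,\partial_\lambda\eta_\lambda\Big)=0 .
\]
Take $\eta=\eta_1$.
\end{proof}

It remains to realize the corrected input $w=v+\eta$ with a sampled input and in the presence of $d$. Let $x_j=x(kT+jh)$, and let $w_j$ be the mean of $w$ over $[j/K,(j+1)/K]$. On the $j$th sampling interval, $0\le j<K$, the tracker holds
\begin{subequations}\label{eq:fast}
\begin{align}
u_j&=w_j-\hat d_j,\qquad\hat d_0=0,\\
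\hat d_{j+1}&=\Pi\Big(g(x_j)^+\Big[\frac{x_{j+1}-x_j}{h}-f(x_j)\Big]-u_j\Big).
\end{align}
\end{subequations}
Here $g^+$ is the pseudoinverse and $\Pi$ is the projection onto $B_{\bar d}$.

\begin{lemma}\label{lem:fast}
There is a constant $C_1\ge1$ with the following property. Let $K\ge C$, and let $\hat\sigma=(x(kT),w)$ be in $\Omega_1$ with $\supn{w}\le\bar u-\bar d$. Under \eqref{eq:fast}, for every disturbance, $|u_j|\le\bar u$ and
\[
x((k+\tau)T)\in\Dcal(x_{\hat\sigma}(\tau),C_1/K),\qquad0\le\tau\le1 .
\]
\end{lemma}

\begin{proof}
The input bound follows from $|\hat d_j|\le\bar d$. Let $d_j$ be the mean of $d$ over the $j$th sampling interval. The state moves by at most $Ch$ in that interval, so
\[
\Big|\frac{x_{j+1}-x_j}{h}-f(x_j)-g(x_j)(u_j+d_j)\Big|\le Ch .
\]
The map $\Pi$ is nonexpansive and fixes $d_j$. Hence $|\hat d_{j+1}-d_j|\le Ch$ whenever $x_j\in\Omega_2$.

In rescaled time, the input error $e=u+d-w$ satisfies $|e|\le3\bar u$, and its integral telescopes:
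\[
\int_0^{i/K}e=\frac1K\Big(d_{i-1}+\sum_{j=0}^{i-2}(d_j-\hat d_{j+1})\Big).
\]
Suppose that $x_0,\dots,x_{i-1}\in\Omega_2$. Since $ih\le\bar T$, we get $|\int_0^\tau e|\le C/K$ for $\tau\le i/K$. Estimate \eqref{eq:euclid}, applied up to $i/K$, then places $x_i$ within $CT/K\le\varrho$ of $\Omega_1$. By induction, $\weak{e}\le C/K$. Now apply Lemma~\ref{lem:sens}(a) to $\hat\sigma$ and $(x(kT),u+d)$.
\end{proof}

\section{MAIN RESULT}

The complete controller works as follows. At time $kT$ it obtains a plan from \eqref{eq:mpc} and computes the correction $\eta$ for the first segment from \eqref{eq:cont}. It then runs \eqref{eq:fast} for $K$ samples with $w=v_{k|k}+\eta$. We use three further assumptions.

\begin{assumption}\label{as:meas}
The samples $x(jh)$ are exact, and computation takes no time.
\end{assumption}

\begin{assumption}\label{as:rate}
$K\ge C_3/(\kappa^2\min\{\kappa,\mu\})$, where the constant $C_3\ge C_1$ is fixed in Lemma~\ref{lem:period}.
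\end{assumption}

\begin{assumption}\label{as:feas}
The FTOCP has a feasible plan at $k=0$.
\end{assumption}

\begin{lemma}\label{lem:period}
There are constants $C_2,C_3$ such that the following holds under Assumptions~\ref{as:rank}--\ref{as:rate}. If $\sigma=(z,v)$ is admissible and $x(kT)\in\Dcal(z,2r)$, then the tracker is well defined on $[kT,(k+1)T]$, it satisfies $|u|\le\bar u$, and
\begin{align}
x((k+\tau)T)&\in\Dcal(x_\sigma(\tau),R),\qquad0\le\tau\le1,\label{eq:tube}\\
x((k+1)T)&\in\Dcal(F(\sigma),r).\label{eq:reset}
\end{align}
\end{lemma}

\begin{proof}
Assumption~\ref{as:rate} gives $r/\kappa^2\le(C_1/C_3)\min\{\kappa,\mu\}$. All the smallness conditions below therefore hold once $C_3$ is large.

Lemma~\ref{lem:corr} with $\rho=2r$ gives a correction with $\supn{\eta}\le Cr/\kappa^2\le\mu$. So $w=v+\eta$ is bounded by $\bar u-\bar d$. By Lemma~\ref{lem:sens}(a), the segment $\hat\sigma=(x(kT),w)$ satisfies
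\[
x_{\hat\sigma}(\tau)\in\Dcal(x_\sigma(\tau),Cr/\kappa^2),
\]
and by \eqref{eq:balls} it is in $\Omega_1$. Lemma~\ref{lem:fast} now gives the input bound and places the true state in $\Dcal(x_{\hat\sigma}(\tau),r)$. The triangle inequality gives \eqref{eq:tube} and determines $C_2$. The identity $F(\hat\sigma)=F(\sigma)$ gives \eqref{eq:reset}.
\end{proof}

\begin{theorem}[Safety]\label{thm:main}
Let Assumptions~\ref{as:rank}--\ref{as:feas} hold for system \eqref{eq:sys}, with planner data as in Section~\ref{sec:plan}. Then, for every disturbance:

(a) The FTOCP is feasible at every step.

(b) For all $t\ge0$, we have $x(t)\in\Scal$, $|u(t)|\le\bar u$ and $x(t)\in\Dcal(x_{\rm ref}(t),R)$. In particular,
\[
|x(t)-x_{\rm ref}(t)|\le Ch/\kappa^2 .
\]

(c) $\sum_kl(\sigma_{k|k})$ is at most the cost of the initial plan. Consequently, if $l(\sigma)\to0$ within $\Hcal$ forces $\max_\tau\operatorname{dist}(x_\sigma(\tau),\Gcal)\to0$ for a set $\Gcal$, then
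\[
\limsup_{t\to\infty}\operatorname{dist}(x(t),\Gcal)\le Ch/\kappa^2 .
\]
\end{theorem}

\begin{proof}
\emph{Feasibility.} Suppose that the plan at step $k$ is feasible. The shifted plan satisfies \eqref{eq:dyn}, \eqref{eq:term} and \eqref{eq:safe}. Its initial state lies in $\Dcal(F(\sigma_{k|k}),r)$, and by \eqref{eq:reset} so does $x((k+1)T)$. Symmetry and the triangle inequality give \eqref{eq:init}.

\emph{Constraints.} Lemma~\ref{lem:period} applies in every period. The reference lies in $\Scal_R$, so \eqref{eq:tube} implies $x(t)\in\Scal$. By \eqref{eq:balls} and \eqref{eq:radii}, the Euclidean error is at most $CTR\le Ch/\kappa^2$.

\emph{Convergence.} Let $J_k$ be the cost of the plan at step $k$. The appended segment costs nothing, so $0\le J_{k+1}\le J_k-l(\sigma_{k|k})$. Summing over $k$ gives the first claim. Thus $l(\sigma_{k|k})\to0$, and the second claim follows from (b).
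\end{proof}

The order of the error cannot be improved.

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{as:rank} hold and let $h\le c\bar d$. Consider any digital controller with period $h$ and $|u|\le\bar u$, and suppose that $x(jh)\in\Omega$. For every point $x^*$ chosen by time $jh$, some disturbance on the next sampling interval gives $|x((j+1)h)-x^*|\ge c\bar dh$.
\end{proposition}

\begin{proof}
Under the held input, the disturbances $(\pm\bar d,0,\dots,0)$ lead to states at distance at least $2h\bar d\,|g_1(x(jh))|-Ch^2$ from each other. The norm of $g_1$ is bounded below on $\Omega$, and one of the two states is at least half this distance from $x^*$.
\end{proof}

Assumption~\ref{as:feas} could be restrictive, because the planner insists on regular segments. The next theorem shows that little is lost. The reason is that the dither can be generated by the disturbance. A controller that withstands every disturbance must therefore have a trajectory made of regular segments.

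\begin{theorem}[Completeness]\label{thm:complete}
Let Assumptions~\ref{as:rank} and~\ref{as:meas} hold, let $0<\eps<\min\{1,\bar d,\bar u-\bar d\}$, and take
\[
T\le c\,\eps^{s-1},\qquad K=\lceil C\eps^{3-3s}\rceil .
\]
For all $\Gcal\subset\Scal\subset\Omega$ there are planner data $\Hcal,\Hcal_g,l,N$, with $N=|\Hcal|\le C(K/T^s)^{n+m}$, such that the following holds for every $x_0$.

If some digital controller with period $T$ and $|u|\le\bar u-\eps$ solves $(\Scal_\eps,\Gcal_\eps)$ from $x_0$, then the FTOCP is feasible at $x_0$. Moreover, the multirate controller with $h=T/K$ solves $(\Scal,\Gcal)$ from $x_0$ with $|u|\le\bar u$.
\end{theorem}

By \eqref{eq:balls}, the tightening removes from $\Scal$ and $\Gcal$ only points within distance $C\eps T$ of their complements.

\begin{proof}
\emph{The planner.} Put $\delta=\eps/4$ and $\mu=2\delta$. Take $\kappa=c\delta^{s-1}\le\mu$ from Lemma~\ref{lem:dither}. The stated $K$ satisfies Assumption~\ref{as:rate}. It also gives $r+R\le\eps$, because $r+R\le C\eps^{2-2s}/K$ and $3s-3\ge2s-1$.

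Let $\vartheta=c'T^sr$, with a small constant $c'$. Choose a $\vartheta$-net in $\Omega$ with $O(\vartheta^{-n})$ points, and one in $B_{\bar u-\bar d-3\delta}$ with $O(\vartheta^{-m})$ points. Let $\Hcal$ consist of those segments $(z,\zeta+\delta\omega)$, with $z$ and $\zeta$ in these nets, that are in $\Scal_R$. They are admissible by Lemma~\ref{lem:dither}.

Consider the subsets of $\Hcal$ whose members are in $\Gcal_R$ and each have a successor in the same subset. Let $\Hcal_g$ be their union, which has the same property. Let $l=0$ on $\Hcal_g$, let $l=1$ elsewhere, and let $N=|\Hcal|$.

\emph{A dithered trajectory.} Let $u_k$ be the input that the given controller holds on $[kT,(k+1)T)$. Define a disturbance, one period at a time, by
\[
d((k+\tau)T)=-\theta u_k+\delta\omega(\tau),\qquad\theta=\frac{\bar d-\delta}{\bar u-\eps}\in(0,1).
\]
It is well defined, since $u_k$ depends only on the samples up to time $kT$, and it satisfies $|d|\le\bar d$. The resulting trajectory consists of the segments $\sigma_k=(x(kT),\zeta_k+\delta\omega)$, where
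\[
\zeta_k=(1-\theta)u_k,\qquad|\zeta_k|\le\bar u-\bar d-3\delta .
\]
Since the controller solves its task, every $\sigma_k$ is in $\Scal_\eps$, and all but finitely many are in $\Gcal_\eps$.

\emph{Rounding.} Let $\tilde\sigma_k$ be obtained by rounding $x(kT)$ and $\zeta_k$ to the nets. By \eqref{eq:euclid}, the trajectories of $\sigma_k$ and $\tilde\sigma_k$ differ by at most $C\vartheta$. For small $c'$, \eqref{eq:balls} gives $x_{\tilde\sigma_k}(\tau)\in\Dcal(x_{\sigma_k}(\tau),r)$. Since $r+R\le\eps$, the segment $\tilde\sigma_k$ is in $\Scal_R$, and for large $k$ it is in $\Gcal_R$.

Both $F(\tilde\sigma_k)$ and the initial state of $\tilde\sigma_{k+1}$ are within $C\vartheta$ of $x((k+1)T)$. By \eqref{eq:balls} again, $\tilde\sigma_{k+1}$ is a successor of $\tilde\sigma_k$. So the whole sequence lies in $\Hcal$, and a tail of it lies in $\Hcal_g$.

\emph{Feasibility and convergence.} A shortest chain of successors from $\tilde\sigma_0$ to $\Hcal_g$ has at most $N$ members. Extend it within $\Hcal_g$ to length $N$. This plan is feasible at $x_0$, so Theorem~\ref{thm:main} applies. By part (c), only finitely many executed segments lie outside $\Hcal_g$. After the last of them the reference stays in $\Gcal_R$, and part (b) gives $x(t)\in\Gcal$.
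\end{proof}

\noindent\textbf{Discussion.} The planner in Theorem~\ref{thm:complete} is a shortest-path search over undisturbed trajectories. It is built without knowledge of the competing controller. The ratio $K$ stays fixed as $T\to0$, so the comparison remains informative for tasks whose clearances shrink with the sampling period.

The shape of the tube also matters. Suppose that a smooth constraint function has zero derivative along every $X_I$ with $|I|<i$, as it does when its relative degree is $i$. Integrating along the curves that define $\Dcal$ shows that it varies by $O(T^iR)$ across the tube. For fixed $K$ and $\kappa$, this constraint is tightened by only $O(h^i)$.

\section{APPLICATIONS}

\emph{Flat systems.} Away from singularities, neither a dither nor a graph is needed.

\begin{corollary}\label{cor:flat}
Let the system be flat, let $g$ have rank $m$, and fix $T$. Let $\Hcal$ be a compact family of flat segments in the interior of $\Scal$, each with $\supn{v}<\bar u-\bar d$. Suppose that $\Hcal$ contains the segment $\sigma_g$ that rests at a flat equilibrium $\xi_g$ with state $x_g$. Let $\Hcal_g=\{\sigma_g\}$, and let $l$ be continuous and vanish only at $\sigma_g$.

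For all large $K$, initial feasibility implies recursive feasibility, $x(t)\in\Scal$, $|u(t)|\le\bar u$ and $\limsup_{t\to\infty}|x(t)-x_g|=O(h)$. Here $\Scal$ need not be bounded.
\end{corollary}

\begin{proof}
Replace $\Scal$ by a compact neighborhood $\Omega$ of the trajectories in $\Hcal$ that lies in $\Scal$ and in the projection of $\Mcal$. Lemma~\ref{lem:flat} and compactness give Assumption~\ref{as:rank} and positive values of $\kappa$ and $\mu$. Since $R\to0$ as $K\to\infty$, the family is admissible for large $K$. By compactness, $l(\sigma)\to0$ forces $\sigma\to\sigma_g$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The FTOCP may be restricted by any constraints that the shifted plan satisfies. Take constant flat inputs and impose the exact linear flat dynamics. Restrict the initial flat state to a convex set on which \eqref{eq:init} holds and which, for $k>0$, contains the initial state of the shifted plan. A single point will do. This gives a linear MPC of the form used in~\cite{agrawal}, which is convex whenever $\Hcal$ and $l$ are.
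\end{remark}

\begin{remark}
When $g$ has rank $m$, Corollary~\ref{cor:flat} covers every initial state in the interior of $\Scal$ that is certified by \cite[Thm.~1]{agrawal}, provided $\bar u$ and $N$ are large. To see this, extend the first plan of~\cite{agrawal} by $\xi_g$, and run its tracker along that plan with $d=0$. The error enters the interior of its ellipsoid at once and tends to zero. The segments of this trajectory, together with $\sigma_g$, form a compact family in the interior of $\Scal$. For each $K$, the segment $\sigma_g$ is a successor of every sufficiently late segment, which gives a feasible plan.
\end{remark}

\emph{Driftless systems.} For systems such as the unicycle, feasibility reduces to connectivity.

\begin{corollary}\label{cor:driftless}
Let $f=0$ and let Assumptions~\ref{as:rank} and~\ref{as:meas} hold. There are $K$ and $C'$, independent of the task, with the following property. If $x_0$ and $x_g$ lie in the same connected component of the interior of $\Scal\subset\Omega$, then for all small $h$ a multirate controller with $T=Kh$ and $|u|\le\bar u$ solves $(\Scal,x_g+B_{C'h})$ from $x_0$.
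\end{corollary}

\begin{proof}
Put $\delta=\mu=\min\{1,(\bar u-\bar d)/2\}$. Take $\kappa$ from Lemma~\ref{lem:dither} and $K$ from Assumption~\ref{as:rate}. Since $\omega$ is antisymmetric and $f=0$, each segment $(z,\delta\omega)$ retraces its path and ends at $z$. Its tube lies within $O(T)$ of $z$.

Join $x_0$ to $x_g$ by a path in the interior of $\Scal$. For small $T$, the segments based on this path are admissible. By \eqref{eq:balls}, base points spaced at most $cT^sr$ apart give a chain of successors. Let $\Hcal_g=\{(x_g,\delta\omega)\}$, with $l=0$ there and $l=1$ elsewhere, and apply Theorem~\ref{thm:main}.
\end{proof}

The final radius has the optimal order by Proposition~\ref{prop:lower}. The condition $\bar d<\bar u$ cannot be dropped, since otherwise $d=-u$ freezes the state.

\emph{A singular goal with drift.} In general, the terminal loop may have to be much larger than the tube. For an odd integer $P\ge3$, consider
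\begin{equation}\label{eq:ex}
\dot x_1=u_1+d_1,\quad\dot x_2=u_2+d_2,\quad\dot x_3=x_1^2+x_2^P .
\end{equation}
This system is flat on each side of $x_2=0$, with $\xi=(x_1,x_3,x_1^2+x_2^P)$. Assumption~\ref{as:rank} holds everywhere with $s=3$, since $X_{101}=(0,0,-2)^\top$.

\begin{corollary}
Let $\rho^*(h)$ be the infimum of the radii $\rho$ for which some digital controller with period $h$ and $|u|\le\bar u$ keeps \eqref{eq:ex} in $B_\rho$, from some initial state and for every disturbance. Then $\rho^*(h)=\Theta(h^{2/P})$ as $h\to0$, and the multirate controller attains this order.
\end{corollary}

\begin{proof}
On a sampling interval, the choices $d=(\pm\bar d,0)$ give $x_1(t)=x_1(0)+u_1t\pm\bar dt$. The average of the two squares is at least $\bar d^2t^2$. So one choice gives $\int_0^hx_1^2\ge\bar d^2h^3/3$. If the state stays in $B_\rho$, the disturbance can thus raise $x_3$ by at least $h(\bar d^2h^2/3-\rho^P)$ in every interval. Boundedness forces $\rho^P\ge\bar d^2h^2/3$.

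For the upper bound, take $\Scal=\Omega=B_1$ and choose $\delta,\mu,\kappa,K$ as in Corollary~\ref{cor:driftless}. Consider the segment with $z=(0,z_2,0)$ and input $\delta\omega$. The coordinates $x_1$ and $x_2$ move by at most $T$ and return to their initial values. The increment of $x_3$ is nonnegative for $z_2=T$ and nonpositive for $z_2=-T-T^{2/P}$. An intermediate value therefore gives a loop within $O(T^{2/P})$ of the origin, which is admissible for small $T$. Start on this loop, use it as $\Hcal=\Hcal_g$, and apply Theorem~\ref{thm:main} with $T=Kh$.
\end{proof}

The origin is an undisturbed equilibrium of \eqref{eq:ex}, yet no digital controller tracks it within $O(h)$. The regularity requirement in Theorem~\ref{thm:main} therefore cannot be omitted.

\section{CONCLUSIONS}

Under a rank condition, and with exact samples and matched disturbances, the multirate guarantee for flat systems extends to digital tracking, bounded inputs and singular states. The tube has the optimal order in the sampling period. For small periods, the architecture is complete up to a slack in the constraints and a constant factor in the rate.

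These gains have a computational price. The tracker solves \eqref{eq:cont} once per planning period, and the graph in Theorem~\ref{thm:complete} is exponential in the dimension. We have not optimized the constants or tested the method experimentally. Measurement noise, unmatched disturbances and the best dependence of $K$ on $\eps$ remain open.

\begin{thebibliography}{99}
\bibitem{agrawal} D.~R. Agrawal, H.~Parwana, R.~K. Cosner, U.~Rosolia, A.~D. Ames, and D.~Panagou, ``A constructive method for designing safe multirate controllers for differentially-flat systems,'' \emph{IEEE Control Syst. Lett.}, vol.~6, 2022; arXiv:2403.18015.

\bibitem{csomay} N.~Csomay-Shanklin, A.~J. Taylor, U.~Rosolia, and A.~D. Ames, ``Multi-rate planning and control of uncertain nonlinear systems: Model predictive control and control Lyapunov functions,'' arXiv:2204.00152, 2022.

\bibitem{stamouli} C.~Stamouli, A.~Tsiamis, M.~Morari, and G.~J. Pappas, ``Layered multirate control of constrained linear systems,'' arXiv:2504.10461, 2025.

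\bibitem{garg} K.~Garg, R.~K. Cosner, U.~Rosolia, A.~D. Ames, and D.~Panagou, ``Multi-rate control design under input constraints via fixed-time barrier functions,'' arXiv:2103.03695, 2021.

\bibitem{bezier} N.~Csomay-Shanklin and A.~D. Ames, ``Bezier reachable polytopes: Efficient certificates for robust motion planning with layered architectures,'' arXiv:2411.13506, 2024.

\bibitem{farger} T.~A. Farger, A.~W. Hall, and A.~P. Schoellig, ``Exploiting differential flatness for efficient learning-based model predictive control of constrained multi-input control affine systems,'' arXiv:2604.24706, 2026.

\bibitem{herbert} S.~L. Herbert, M.~Chen, S.~Han, S.~Bansal, J.~F. Fisac, and C.~J. Tomlin, ``FaSTrack: A modular framework for fast and guaranteed safe motion planning,'' in \emph{Proc. IEEE CDC}, 2017.

\bibitem{likurtz} W.~Li, V.~Kurtz, P.~J. Antsaklis, and H.~Lin, ``Certified hierarchical planning and tracking: A learning-based approach,'' arXiv:2611.16982, 2026.

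\bibitem{kohler} J.~K\"ohler, R.~Soloperto, M.~A. M\"uller, and F.~Allg\"ower, ``A computationally efficient robust model predictive control framework for uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

\bibitem{rubagotti} M.~Rubagotti, D.~M. Raimondo, A.~Ferrara, and L.~Magni, ``Robust model predictive control with integral sliding mode in continuous-time sampled-data nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{morin} P.~Morin and C.~Samson, ``Practical stabilization of driftless systems on Lie groups: The transverse function approach,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.

\bibitem{borisevich} A.~Borisevich, ``Tracking through decoupling singularities: A singularity-robust homotopy-continuation extension of feedback linearization,'' arXiv:2607.10436, 2026.

\bibitem{tariq} H.~Tariq, U.~Ali, and A.~Akhtar, ``A relaxed quadratic-program-based framework for trajectory tracking of unicycle robots with singularity avoidance,'' arXiv:2606.23355, 2026.

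\bibitem{pola} G.~Pola, A.~Girard, and P.~Tabuada, ``Approximately bisimilar symbolic models for nonlinear control systems,'' \emph{Automatica}, vol.~44, 2008.

\bibitem{liliu} Y.~Li and J.~Liu, ``Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications,'' arXiv:1802.09082, 2018.

\bibitem{liu} J.~Liu, ``Closing the gap between discrete abstractions and continuous control: Completeness via robustness and controllability,'' in \emph{Proc. FORMATS}, 2021.

\bibitem{coron} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Syst.}, vol.~5, 1992.

\bibitem{sontag} E.~D. Sontag, ``Control of systems without drift via generic loops,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.

\bibitem{sussobs} H.~J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Syst. Theory}, vol.~12, 1979.

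\bibitem{nsw} A.~Nagel, E.~M. Stein, and S.~Wainger, ``Balls and metrics defined by vector fields I: Basic properties,'' \emph{Acta Math.}, vol.~155, 1985.

\bibitem{susscont} H.~J. Sussmann, ``A continuation method for nonholonomic path-finding problems,'' in \emph{Proc. IEEE CDC}, 1993.

\bibitem{youcef} K.~Youcef-Toumi and O.~Ito, ``A time delay controller for systems with unknown dynamics,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~112, 1990.

\bibitem{krasovskii} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{mayne} D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, 2005.
\end{thebibliography}

\end{document}
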